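# A Sharp Threshold for Tree Edit Distance Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edit distance learning adapts the costs of edit operations so that trees from the same class become close and trees from different classes become distant. We ask when the existence of such costs can be exploited efficiently. Suppose that an unknown symbol embedding with costs in $[1,W]$ separates two classes by a factor $\gamma>1$. For $\gamma\ge W$, the default unit costs already classify perfectly. We show that for every $\gamma<W$, no quasi-polynomial-time algorithm can guarantee noticeably better accuracy than guessing, whatever classifier it returns, unless both learning parity with noise and learning with errors are solvable in quasi-polynomial time. Under a stronger assumption, exhaustive search over embeddings is essentially optimal. For statistical query algorithms, the corresponding lower bound needs no assumption. Finally, assuming that learning with errors is hard, unrestricted one-dimensional embeddings are hard to exploit even if trees of size at most $n$ have distance at most $n^{\varepsilon}$ within classes and more than $n^{1-\varepsilon}$ between them.

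## 1 Introduction

Learning edit costs is difficult because the cheapest edit script changes with the costs. Good edit similarity learning (GESL; Bellet et al., 2012) avoids this dependence by freezing the scripts that are optimal for the default costs. Paaßen (2018, Theorem 3) shows that the resulting costs can be worse for the actual edit distance than the default ones. He also observes that his example disappears if one averages over all co-optimal scripts and enforces the pseudo-metric axioms. Embedding edit distance learning (BEDL; Paaßen et al., 2018) adopts both repairs, representing costs as Euclidean distances between embedded symbols.

This raises the question whether *any* repair can yield a guarantee that the default costs do not already have. We study it under favorable conditions. Labels are noise-free, each class is a single cluster, and some embedding with costs in $[1,W]$ makes all distances between the classes more than $\gamma$ times as large as all distances within them. For alphabets of size $U$ and trees of size at most $n$, we prove the following.

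- **The threshold is exactly $\gamma=W$.** From there on, no learning is needed (Theorem 1). Below it, no efficient algorithm can guarantee a noticeable advantage over guessing, under either of two standard cryptographic assumptions (Theorem 6). This is our main result.
- **Below the threshold, exhaustive search is essentially optimal.** Time $2^{O(U\log U)}\operatorname{poly}(n)$ suffices (Theorem 1). Time $2^{U^{1-\delta}}\operatorname{poly}(n)$ does not, if noisy parities require nearly exponential time (Theorem 6). For statistical queries, the lower bound is unconditional (Theorem 7).
- **Without a bound on $W$, even an almost linear separation does not help** (Theorem 8). This only requires polynomial hardness of learning with errors.

All lower bounds hold already for strings.

## 2 Related Work

Edit costs have been learned via maximum likelihood (Ristad and Yianilos, 1998), convex surrogates (Bellet et al., 2012), and prototypes (Paaßen et al., 2018); refer to Bellet et al. (2013) for a survey. If example alignments are supplied, linear programming finds fitting costs (Kececioglu and Kim, 2006). Balcan et al. (2021) bound the sample complexity of tuning alignment parameters.

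The closest earlier result is due to Kešelj et al. (2009), who show that finding optimal parameters for edit distance classification is NP-hard. Hardness of finding costs leaves open whether widely separated classes can be learned, possibly by a kernel, a neural network, or a pseudo edit distance. We exclude all of these and locate the separation at which hardness ends.

Our proofs draw on several known ideas.

- Treating ciphertexts as labeled examples goes back to Kearns and Valiant (1994). Klivans and Sherstov (2009) and Vardi (2026) apply it to lattice problems.
- Section 5 follows the sum-check protocol (Lund et al., 1992) for inner products (Aaronson and Wigderson, 2009). Abboud and Rubinstein (2018) and Chen et al. (2019) translate such protocols into multiplicative gaps for the longest common subsequence.
- Recursive strings in which cyclic shifts are cheap occur in the lower bounds of Andoni et al. (2010) and, with tagged blocks much like ours, of OpenAI (2026).

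A multiplicative gap between subsequence lengths is not enough for a sharp threshold. We need strings that are either almost equal or almost without common subsequence. Our new ingredient is to let cheap shifts play the role of the prover in the sum-check protocol, which achieves both extremes.

## 3 Background

### 3.1 Tree Edit Distance

Let $\mathcal X$ be an alphabet of size $U\ge2$, and let $c$ be a pseudo-metric on $\mathcal X\cup\{-\}$, where $-$ is the gap symbol. The tree edit distance $d_c(\bar x,\bar y)$ is the least total cost of replacements, deletions, and insertions that transform $\bar x$ into $\bar y$. It is a pseudo-metric, equals the least cost of a tree mapping, and is computable in polynomial time (Zhang and Shasha, 1989). The default cost $c_0$ is $1$ for all distinct arguments, and we write $d_0=d_{c_0}$.

We identify a string $x_1\cdots x_n$ with the path $x_1(x_2(\cdots))$. Tree mappings between paths are ordinary alignments. We write $\prod$ for concatenation and $\operatorname{LCS}$ for the length of a longest common subsequence. We use four facts about strings.

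- **(E1)** $d_c(\bar x\bar x',\bar y\bar y')\le d_c(\bar x,\bar y)+d_c(\bar x',\bar y')$.
- **(E2)** Substituting a fixed block of length $m$ for each symbol increases $d_0$ by at most a factor $m$.
- **(E3)** Strings of length $n$ satisfy $d_0(\bar x,\bar y)\ge n-\operatorname{LCS}(\bar x,\bar y)$.
- **(E4)** If $\operatorname{LCS}(\bar x_i,\bar y_j)\le\Lambda$ for all $i,j\le N$, then $\operatorname{LCS}(\bar x_1\cdots\bar x_N,\ \bar y_1\cdots\bar y_N)\le2N\Lambda$.

The first three are immediate. For (E4), the pairs of blocks $(i,j)$ joined by a common subsequence are nondecreasing in both coordinates. Their sums $i+j$ are thus distinct, so there are fewer than $2N$ such pairs.

### 3.2 Tree Edit Distance Learning

A *symbol embedding* $A$ assigns a Euclidean vector $\vec a(x)$ to each symbol, with $\vec a(-)=\vec0$. Its cost function is $c_A(x,x')=\lVert\vec a(x)-\vec a(x')\rVert$. We call it *$W$-bounded* if $c_0\le c_A\le Wc_0$.

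A *problem* is a distribution over pairs $(\bar x,\ell)$ of a tree of size at most $n$ and a label $\ell\in\{0,1\}$. It is a *$(\gamma,W)$-problem* if there are a $W$-bounded embedding $A$ and a number $\theta\ge0$ such that any two pairs $(\bar x,\ell)$, $(\bar y,\ell')$ in its support satisfy

$$
d_{c_A}(\bar x,\bar y)\le\theta\quad\text{if }\ell=\ell',\qquad\qquad d_{c_A}(\bar x,\bar y)>\gamma\theta\quad\text{if }\ell\ne\ell'.
$$

Except in Section 8, $\gamma$ and $W$ are constants.

A *weak learner* with time $T=T(U,n)$ for a family of problems is a randomized algorithm that receives $\mathcal X$, $n$, independent labeled examples, and one fresh unlabeled example. For every problem in the family, it halts within $T$ steps and predicts the missing label with probability at least $\frac12+\frac1T$. It need not use an edit distance. Since it sees the labels, it can form positive pairs, negative pairs, and triplets as it likes.

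### 3.3 Noisy Linear Equations

Let $p$ be prime and let $s\in\mathbb F_p^\kappa$ be a uniformly random secret. A *noisy equation* is a pair $(u,y)$, where $u\in\mathbb F_p^\kappa$ is uniform and $y=\langle u,s\rangle+e$ with independent noise $e$. A *uniform equation* is a uniform pair $(u,y)$. The task is to decide, with error probability at most $\frac1{10}$ for all large $\kappa$, whether a source produces noisy or uniform equations.

**Learning parity with noise, $\mathrm{LPN}_\eta$.** Here $p=2$ and $\Pr[e=1]=\eta$ for a constant $0<\eta<\frac12$. The best known running time is $2^{O(\kappa/\log\kappa)}$ (Blum et al., 2003).

**Learning with errors, $\mathrm{LWE}_C$.** Here $C\ge1$ is a constant, $p$ is the least prime above $\kappa^{C+2}$, and $e$ is a centered Gaussian with standard deviation $p/\kappa^{C+1}$, rounded to an integer. For large $\kappa$, the Gaussian tail bound gives

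$$
\Pr\big[\,|e|>p/\kappa^C\,\big]\le\exp(-2\kappa).\tag{1}
$$

A polynomial-time algorithm for $\mathrm{LWE}_C$ would yield a polynomial-time quantum algorithm that approximates the length of the shortest vector of every lattice within a polynomial factor (Regev, 2009).

## 4 Separated Classes Can Be Learned via Default Costs or Exhaustive Search

**Theorem 1.** *Consider a $(\gamma,W)$-problem. If $\gamma\ge W$, the nearest neighbor classifier for $d_0$ is correct on the entire support as soon as the training data contain both classes.*

*For every $\gamma>1$ and $\rho\in(0,1)$, a classifier with error at most $\rho$ can be found with probability $0.99$ from $O(U\log U/\rho)$ examples in time $2^{O(U\log U)}\operatorname{poly}(n,1/\rho)$.*

*Proof.* We have $d_0\le d_{c_A}\le Wd_0$. Hence $d_0$ is at most $\theta$ within a class and exceeds $\gamma\theta/W$ between the classes. This proves the first claim.

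For the second, we reduce the dimension, as Arriaga and Vempala (2006) do for margin classifiers. Fix $0<\zeta\le\frac12$ with $(1+\zeta)^3\le\gamma(1-\zeta)^3$. By the lemma of Johnson and Lindenstrauss (1984), the $U+1$ embedded points can be placed in dimension $V=O(\zeta^{-2}\log U)$ such that all distances change by a factor within $1\pm\zeta$. Keep the gap at the origin and round to a grid of mesh $\zeta/(2\lceil\sqrt V\rceil)$. Every point moves by at most $\zeta/4$ and all distances are at least $\frac12$, so this costs one more factor within $1\pm\zeta$.

The rounded points have norm at most $3W$. By comparing volumes, there are $O(W/\zeta)^V=U^{O(1)}$ such grid points. We can therefore enumerate $2^{O(U\log U)}$ candidate embeddings that include the rounded one.

Draw $O(1/\rho)$ examples. With probability $0.995$, they contain every class of mass above $\rho$. If a class is missing, predict the other one. Otherwise, fix one prototype per class. Each candidate then defines a nearest prototype classifier, whose distances we evaluate with relative error $\zeta$.

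For the rounded embedding, the computed distance to the correct prototype is at most $(1+\zeta)^3\theta$, and that to the wrong prototype exceeds $(1-\zeta)^3\gamma\theta$. So this candidate makes no errors. Return any candidate that is correct on $O(U\log U/\rho)$ further examples. By a union bound over the candidates, its error is at most $\rho$ with probability $0.995$. ∎

**Remark:** If $\mathrm P=\mathrm{NP}$, a consistent candidate can be found in polynomial time. A lower bound against all algorithms thus requires some assumption.

## 5 Inner Products Can Be Computed via Edit Scripts

We first construct a string of vectors that barely changes if the same vector is added to all of its symbols.

**Theorem 2.** *Let $H$ be a $D$-dimensional vector space over $\mathbb F_p$ and let $M\ge1$ be an integer. There is an explicit string $\bar g=g_1\cdots g_N$ over $H$ of length $N=(pM)^D$ such that, for all $h\in H$,*

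$$
d_0(\bar g,\bar g+h)\le DN/M,
$$

*where $h$ is added to every symbol.*

*Proof.* Let $h_1,\dots,h_D$ be a basis. Let $\bar g^{(0)}$ be the single symbol $0$, and let

$$
\bar g^{(i)}=\prod_{j=0}^{pM-1}\big(\bar g^{(i-1)}+jh_i\big),
$$

which has length $N_i=(pM)^i$. We show via induction that $d_0(\bar g^{(i)},\bar g^{(i)}+h)\le iN_i/M$ for all $h$ in the span of $h_1,\dots,h_i$. The case $i=0$ is trivial.

Write $h=kh_i+h'$ with $0\le k<p$ and $h'$ in the span of $h_1,\dots,h_{i-1}$. The $pM$ blocks of $\bar g^{(i)}$ repeat with period $p$. Adding $kh_i$ therefore has the same effect as moving $k$ blocks from the front to the back, or $p-k$ blocks from the back to the front. This costs at most $2\min\{k,p-k\}N_{i-1}\le N_i/M$.

Every block is a translate of $\bar g^{(i-1)}$, and translations preserve $d_0$. By induction and (E1), adding $h'$ costs at most $pM(i-1)N_{i-1}/M=(i-1)N_i/M$. The triangular inequality completes the induction. ∎

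We can now encode an equation as a string without knowing the secret. The secret only relabels symbols, and the relabeled string is close to a fixed codeword for the residual of the equation.

**Theorem 3.** *Let $0<\varepsilon<1$, let $p$ be prime, and let $b\ge2$ and $L\ge1$ be integers with $p\nmid b$ and $b^L\ge\kappa$. Let $q$ be the least power of $p$ with $q\ge2^{L+2}b/\varepsilon$, and set*

$$
D=(2b-2)\log_pq,\qquad N=\big(p\lceil LD/\varepsilon\rceil\big)^D,\qquad m=(Nq)^L.
$$

*There are alphabets $\mathcal X$ and $\mathcal Y$ with $|\mathcal X|=q^{L+2}$, strings $X(u,y)\in\mathcal X^m$ and $S(v)\in\mathcal Y^m$, and maps $\pi_s:\mathcal X\to\mathcal Y$, such that for all $u,s\in\mathbb F_p^\kappa$ and $y,v,v'\in\mathbb F_p$ with $v\neq v'$,*

$$
d_0\Big(\pi_s\big(X(u,y)\big),\ S\big(y-\langle u,s\rangle\big)\Big)\le\varepsilon m,\tag{2}
$$

$$
\operatorname{LCS}\big(S(v),S(v')\big)\le\varepsilon m.\tag{3}
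$$

*Here $\pi_s$ is applied symbol by symbol. The string $X(u,y)$ is computable from $(u,y)$ in time $\operatorname{poly}(m)$.*

*Proof.* Let $\mathbb F$ be the field with $q$ elements, listed in a fixed order, and fix $B\subseteq\mathbb F$ with $|B|=b$. Call a polynomial $f$ over $\mathbb F$ in $k$ variables *admissible* if its degree in each variable is at most $2b-2$. Define its *mean* as

$$
\mu(f)=b^{-k}\sum_{t\in B^k}f(t).
$$

This is well-defined because $p\nmid b$. A constant is its own mean.

The admissible univariate polynomials of mean zero form a space $H$ of dimension $2b-2$ over $\mathbb F$, and thus of dimension $D$ over $\mathbb F_p$. Theorem 2 with $M=\lceil LD/\varepsilon\rceil$ yields $g_1,\dots,g_N\in H$ with

$$
d_0(\bar g,\bar g+h)\le\varepsilon N/L\qquad\text{for all }h\in H.\tag{4}
$$

**Strings for polynomials:** For admissible $f$ in $k\le L$ variables, we define a string $S_k(f)$ over $\mathbb F^k\times\mathbb F$ of length $m_k=(Nq)^k$. For $k=0$, it is the single symbol $f\in\mathbb F$. For $k\ge1$, let

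$$
S_k(f)=\prod_{j=1}^N\ \prod_{t\in\mathbb F}\ t\odot S_{k-1}\big(f(t,\cdot)+g_j(t)\big),
$$

where $t\odot$ prepends the coordinate $t$ to every symbol. Explicitly, position $(j_1,t_1,\dots,j_k,t_k)$ carries the symbol

$$
\Big(t_1,\dots,t_k,\ f(t_1,\dots,t_k)+\sum_{i=1}^kg_{j_i}(t_i)\Big).\tag{5}
$$

For $v\in\mathbb F$, we write $S_k(v)$ for the string of the constant polynomial $v$. For admissible univariate $\varphi$, define the block

$$
G_k(\varphi)=\prod_{t\in\mathbb F}t\odot S_{k-1}\big(\varphi(t)\big).
$$

It has length $m_k/N$, and $S_k(v)=\prod_jG_k(v+g_j)$.

**Every polynomial is close to its mean:** We show via induction that

$$
d_0\big(S_k(f),S_k(\mu(f))\big)\le k\varepsilon m_k/L.\tag{6}
$$

For $k=0$, both strings are equal. For $k\ge1$, let $v=\mu(f)$ and $\varphi(t)=\mu(f(t,\cdot))$. Then $\varphi$ is admissible with mean $v$, so $\varphi-v\in H$.

For fixed $t$ and $j$, the polynomial $f(t,\cdot)+g_j(t)$ is admissible with mean $\varphi(t)+g_j(t)$. Applying the induction hypothesis to all $Nq$ factors gives

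$$
d_0\Big(S_k(f),\ \prod_jG_k(\varphi+g_j)\Big)\le(k-1)\varepsilon m_k/L.
$$

By (4), the two strings of polynomials $(\varphi+g_j)_j$ and $(v+g_j)_j$ have distance at most $\varepsilon N/L$. Hence, by (E2),

$$
d_0\Big(\prod_jG_k(\varphi+g_j),\ S_k(v)\Big)\le\varepsilon m_k/L.
$$

Adding both bounds proves (6).

**Different constants are far apart:** Let $\lambda_k=(2^k-1)\cdot4b/q$. We show via induction that $\operatorname{LCS}(S_k(v),S_k(v'))\le\lambda_km_k$ for all distinct $v,v'\in\mathbb F$. For $k=0$, the strings are distinct symbols.

For $k\ge1$, consider any $j,j'$. The polynomials $\varphi=v+g_j$ and $\varphi'=v'+g_{j'}$ have different means. They are therefore distinct and agree at fewer than $2b$ points. Symbols with different first coordinates cannot be matched, so

$$
\operatorname{LCS}\big(G_k(\varphi),G_k(\varphi')\big)\le\sum_{t\in\mathbb F}\operatorname{LCS}\big(S_{k-1}(\varphi(t)),S_{k-1}(\varphi'(t))\big)\le(2b+q\lambda_{k-1})\,m_{k-1}.
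$$

Now (E4) gives $\operatorname{LCS}(S_k(v),S_k(v'))\le(4b/q+2\lambda_{k-1})m_k=\lambda_km_k$.

We set $\mathcal Y=\mathbb F^L\times\mathbb F$ and $S(v)=S_L(v)$. Since $\lambda_L\le\varepsilon$, this proves (3).

**Separating the equation from the secret:** Pad $u$ and $s$ with zeros and index their entries by $B^L$. Let $\tilde u$ and $\tilde s$ be the polynomials of degree less than $b$ in each variable that interpolate $b^Lu$ and $s$ on $B^L$. Then $f=y-\tilde u\tilde s$ is admissible, and $\mu(f)=y-\langle u,s\rangle$.

Let $\mathcal X=\mathbb F^L\times\mathbb F\times\mathbb F$. With $t=(t_1,\dots,t_L)$, let position $(j_1,t_1,\dots,j_L,t_L)$ of $X(u,y)$ carry the symbol

$$
\Big(t,\ \tilde u(t),\ y+\sum_{i=1}^Lg_{j_i}(t_i)\Big).
$$

Define $\pi_s(t,\alpha,\beta)=(t,\beta-\alpha\tilde s(t))$. By (5), we have $\pi_s(X(u,y))=S_L(f)$, so (6) implies (2). Since $m\ge q^L\ge\kappa$, the construction takes time $\operatorname{poly}(m)$. ∎

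**Remark:** For constant $\varepsilon$, we use two choices of parameters.

- **(P1)** Let $p\le\operatorname{poly}(\kappa)$, $L=\lceil\log_2\kappa\rceil$, and $b\in\{2,3\}$ with $p\nmid b$. Then $q\le\operatorname{poly}(\kappa)$, $D=O(\log\kappa)$, and $p^D\le q^4$. Hence $|\mathcal X|$ and $m$ are at most $2^{O(\log^2\kappa\,\log\log\kappa)}$.
- **(P2)** Let $p=2$, let $L$ be constant, and let $b$ be the least odd integer above $\kappa^{1/L}$. Then $q=\Theta(\kappa^{1/L})$ and $D=O(\kappa^{1/L}\log\kappa)$. Hence $|\mathcal X|=\Theta(\kappa^{1+2/L})$ and $\log m=O(\kappa^{1/L}\log^2\kappa)$.

## 6 No Efficient Learner Improves upon the Default Costs

Throughout this section and the next, let $1<\gamma<W$ and fix a rational $\varepsilon>0$ with

$$
W(1-8\varepsilon)>\gamma(1+6W\varepsilon).\tag{7}
$$

We first turn a relabeling into a symbol embedding.

**Theorem 4.** *Let $\pi:\mathcal X\to\mathcal Y$, and let $\bar w_0,\bar w_1\in\mathcal Y^n$ satisfy $\operatorname{LCS}(\bar w_0,\bar w_1)\le2\varepsilon n$. Then every distribution over pairs $(\bar x,\ell)$ with $\bar x\in\mathcal X^n$ and $d_0(\pi(\bar x),\bar w_\ell)\le3\varepsilon n$ is a $(\gamma,W)$-problem.*

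*Proof.* Set $\pi(-)=-$. Using orthonormal vectors $\vec e$, map each $x\in\mathcal X\cup\{-\}$ to

$$
\Big(\sqrt{1/2}\;\vec e_x,\ \sqrt{(W^2-1)/2}\;\vec e_{\pi(x)}\Big),
$$

and translate the gap to the origin. For $x\ne x'$, the resulting cost $c(x,x')$ is $1$ if $\pi(x)=\pi(x')$ and $W$ otherwise. The embedding is thus $W$-bounded.

Consider any alignment of $\bar x,\bar y\in\mathcal X^n$. Each column whose entries differ under $\pi$ costs $W$. There are at most $n$ other columns, and each costs at most $1$. Hence

$$
Wd_0\big(\pi(\bar x),\pi(\bar y)\big)\le d_c(\bar x,\bar y)\le n+Wd_0\big(\pi(\bar x),\pi(\bar y)\big).
$$

For equal labels, $d_0(\pi(\bar x),\pi(\bar y))\le6\varepsilon n$, so $d_c(\bar x,\bar y)\le\theta:=(1+6W\varepsilon)n$. For different labels, (E3) and the triangular inequality give $d_0(\pi(\bar x),\pi(\bar y))\ge(1-8\varepsilon)n$. By (7), this implies $d_c(\bar x,\bar y)>\gamma\theta$. ∎

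Next, we record the standard step from learning to distinguishing.

**Theorem 5.** *Consider $\mathrm{LPN}_\eta$ or $\mathrm{LWE}_C$, and a family $\mathcal F$ of problems. Suppose that, for all large $\kappa$, a procedure with time $T'$ turns a uniform bit $\ell$ and fresh equations into a tree $\bar x$ of size at most $n$ over $U$ symbols, such that:*

1. *for uniform equations, $\bar x$ is independent of $\ell$;*
2. *for noisy equations with any fixed secret, the distribution of $(\bar x,\ell)$ is within total variation distance $\exp(-2\kappa)$ of a problem in $\mathcal F$.*

*If $\mathcal F$ has a weak learner with time $T=T(U,n)\le2^\kappa$, then noisy and uniform equations can be distinguished in time $\operatorname{poly}(T,T')$.*

*Proof.* In one trial, generate $T+1$ examples and let the learner predict the label of the last one. If it fails to output a bit within $T$ steps, predict $0$.

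For uniform equations, the trial succeeds with probability exactly $\frac12$. For noisy equations and large $\kappa$, it succeeds with probability at least

$$
\frac12+\frac1T-(T+1)\exp(-2\kappa)\ \ge\ \frac12+\frac1{2T}.
$$

Run $40T^2$ trials, which are independent given the secret. Answer "noisy" if the success rate exceeds $\frac12+\frac1{4T}$. By Chebyshev's inequality, the error probability is at most $\frac1{10}$ in both cases. ∎

We now obtain our main result.

**Theorem 6.** *Let $1<\gamma<W$ and let $\varepsilon$ satisfy (7). If the $(\gamma,W)$-problems have a weak learner with time $2^{(\log Un)^{O(1)}}$, then both $\mathrm{LPN}_\varepsilon$ and $\mathrm{LWE}_1$ can be solved in time $2^{(\log\kappa)^{O(1)}}$.*

*If they have a weak learner with time $2^{U^{1-\delta}}\operatorname{poly}(n)$ for some $\delta>0$, then $\mathrm{LPN}_\varepsilon$ can be solved in time $2^{O(\kappa^{1-\delta'})}$ for some $\delta'>0$.*

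*Both claims hold even if the learner only handles strings of equal length.*

*Proof.* We construct the procedure of Theorem 5 from the strings of Theorem 3.

**Parity with noise:** Let $R=\lceil\kappa/\varepsilon^2\rceil$ and $n=Rm$. Given $\ell$ and equations $(u_1,y_1),\dots,(u_R,y_R)$, define

$$
\bar x=\prod_{i=1}^RX(u_i,y_i+\ell),\qquad\qquad\bar w_\ell=\prod_{i=1}^RS(\ell).
$$

If the $y_i$ are uniform, $\bar x$ is independent of $\ell$. By (3) and (E4), we have $\operatorname{LCS}(\bar w_0,\bar w_1)\le2\varepsilon n$.

For noisy equations with noise $e_1,\dots,e_R$, inequality (2) shows that $\pi_s(\bar x)$ is within distance $\varepsilon n$ of $\prod_iS(e_i+\ell)$. By Hoeffding's inequality, at most $2\varepsilon R$ of the $e_i$ are nonzero, except with probability $\exp(-2\varepsilon^2R)\le\exp(-2\kappa)$. Conditioned on this event, we have $d_0(\pi_s(\bar x),\bar w_\ell)\le3\varepsilon n$. By Theorem 4, the conditional distribution is a $(\gamma,W)$-problem.

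**Learning with errors:** Let $R=(p-1)/2$ and $n=Rm$. Given $\ell$ and one equation $(u,y)$, define

$$
\bar x=\prod_{i=1}^RX(u,y+\ell R+i),\qquad\qquad\bar w_\ell=\prod_{i=1}^RS(\ell R+i).
$$

Again, $\bar x$ is independent of $\ell$ if $y$ is uniform. The residues $1,\dots,2R$ are distinct modulo $p$, so (3) and (E4) give $\operatorname{LCS}(\bar w_0,\bar w_1)\le2\varepsilon n$.

For a noisy equation, $\pi_s(\bar x)$ is within distance $\varepsilon n$ of $\prod_iS(e+\ell R+i)$. By (1), we may condition on $|e|\le p/\kappa$. The latter string then becomes $\bar w_\ell$ if we delete $|e|$ blocks at one end and insert $|e|$ blocks at the other. This costs at most $2pm/\kappa\le2\varepsilon n$ for large $\kappa$. So Theorem 4 applies here as well.

**Running times:** In both cases, $T'=\operatorname{poly}(n)$. For the first claim, use (P1). Then $U$ and $n$ are quasi-polynomial in $\kappa$, and so is $T(U,n)$.

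For the second claim, use the parity construction with (P2), where $L\ge2$ is so large that $(1+2/L)(1-\delta)<1$. Then both $\log T$ and $\log T'$ are

$$
O\big(\kappa^{(1+2/L)(1-\delta)}+\kappa^{1/L}\log^2\kappa\big)=O\big(\kappa^{1-\delta'}\big)
$$

for some $\delta'>0$. In either case, $T\le2^\kappa$ for large $\kappa$, and Theorem 5 concludes the proof. ∎

**Remark:** The theorem covers GESL, BEDL with polynomially many iterations, and any other efficient way to learn costs, followed by any efficient classifier. Good prototypes do not help either. Replacing each symbol $(t,\beta)$ of $\bar w_\ell$ by $(t,0,\beta)$ gives a string that every $\pi_s$ maps to $\bar w_\ell$. These two ideal prototypes do not depend on $s$, so the reduction can hand them to the learner.

## 7 Statistical Queries Fail Without Any Assumption

A *statistical query* with tolerance $\tau$ is a function $\phi(\bar x,\ell)\in[-1,1]$, which an oracle answers with any number within $\tau$ of its expectation (Kearns, 1998). For example, a bounded coordinate of the gradient of a loss with fixed prototypes is such a query. We combine Theorem 3 with the classical Fourier argument for parities (Kearns, 1998; Blum et al., 1994).

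**Theorem 7.** *Let $1<\gamma<W$ and $0<\delta<1$. For infinitely many $U$, there is a family of $(\gamma,W)$-problems with $n\le2^{U^\delta}$, each with an oracle of tolerance $\tau=2^{-U^{1-\delta}}$, such that the following holds. Every algorithm that outputs a classifier after at most $1/\tau$ statistical queries has expected accuracy at most $\frac12+\tau$ on one of these problems, regardless of its running time.*

*Proof.* Use (P2) with $1/L<\delta$ and $(1+2/L)(1-\delta)<1$. Then $U^{1-\delta}=o(\kappa)$, and $n:=m\le2^{U^\delta}$ for large $\kappa$.

Let $\mathcal D_s$ be the distribution of $(X(u,\langle u,s\rangle+\ell),\ell)$ for uniform $u$ and $\ell$. By Theorems 3 and 4, it is a $(\gamma,W)$-problem with $\bar w_\ell=S(\ell)$. Let $\mathcal D_*$ arise by replacing $\langle u,s\rangle$ with an independent uniform bit. Under $\mathcal D_*$, the string is independent of the label.

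For a query $\phi$, set

$$
\psi(u)=\tfrac12\,\mathbb E_\ell\big[\phi(X(u,\ell),\ell)-\phi(X(u,1+\ell),\ell)\big]\in[-1,1].
$$

Then

$$
\mathbb E_{\mathcal D_s}[\phi]-\mathbb E_{\mathcal D_*}[\phi]=\mathbb E_u\big[(-1)^{\langle u,s\rangle}\psi(u)\big].
$$

By Parseval's identity, this difference exceeds $\tau$ in absolute value for at most $\tau^{-2}$ secrets. We call them *exceptional* for $\phi$. The oracle for $\mathcal D_s$ returns $\mathbb E_{\mathcal D_*}[\phi]$, unless $s$ is exceptional, in which case it returns the true expectation.

Fix the coins of the algorithm and run it on the answers $\mathbb E_{\mathcal D_*}[\phi]$. Let $F$ be its classifier, and append the query $(-1)^{F(\bar x)+\ell}$, which has expectation $0$ under $\mathcal D_*$. For large $\kappa$, the fraction of secrets that are exceptional for some query is at most

$$
(\tau^{-1}+1)\,\tau^{-2}\,2^{-\kappa}\le\tau/2.
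$$

For all other secrets, the algorithm outputs $F$, whose accuracy is at most $\frac12+\frac\tau2$. Averaging over the secret and the coins proves the claim. ∎

## 8 Unbounded Embeddings Can Hide an Almost Linear Separation

We now allow symbols to coincide with each other and with the gap, as BEDL does. For embeddings into $\{-1,0,1\}\subset\mathbb R$, all nonzero distances between trees of size at most $n$ lie in $[1,2n]$. The separation below is thus nearly the largest finite one.

**Theorem 8.** *Let $0<\varepsilon<\frac12$. Consider the problems on strings with $U\le n^\varepsilon$ for which some embedding into $\{-1,0,1\}$ yields distances at most $n^\varepsilon$ within the classes and more than $n^{1-\varepsilon}$ between them. If these problems have a weak learner with time $\operatorname{poly}(n)$, then $\mathrm{LWE}_C$ can be solved in polynomial time for $C=4\lceil4/\varepsilon\rceil^2$.*

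*Proof.* The idea is to write the values of a shifted bump function at the integers in unary. The resulting string depends only on the shift modulo $1$, and we choose the shift to be the residual of an equation divided by $p$.

Let $z_1,\dots,z_k\in\{0,1\}$ be the binary digits of the entries of $s$, where $k=\kappa\lceil\log_2p\rceil$. Set

$$
r=\lceil4/\varepsilon\rceil,\qquad K=k+1,\qquad J=2(2k+1)^{2r},\qquad n=2J^{r+1}.
$$

We assume throughout that $\kappa$ is large.

Given $\ell$ and an equation $(u,y)$, let $y'=y+\ell(p-1)/2\in\mathbb F_p$. By expanding $s$ in binary and reducing coefficients modulo $1$, we compute from $(u,y')$ rational numbers $\alpha_0,\dots,\alpha_k\in[0,1)$ with

$$
\lambda:=\alpha_0+\sum_{i=1}^k\alpha_iz_i\ \equiv\ \frac{y'-\langle u,s\rangle}{p}\pmod1.
$$

Note that $0\le\lambda<K$. For a noisy equation with $|e|\le p/\kappa^C$, the number $\lambda$ is within $2\kappa^{-C}$ of $\ell/2+\mathbb Z$.

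**Ideal strings:** Let $f(t)=\big(t(J-t)/J\big)^r$ on $[0,J]$ and $f(t)=0$ elsewhere. On $[0,J]$, we have $f(t)\le\min\{t,J-t\}^r$. Further, $f$ is Lipschitz with constant $rJ^{r-1}$. For real $\xi$, define the finite string

$$
I(\xi)=\prod_{j\in\mathbb Z}[+1]^{\lfloor f(j-\xi)\rfloor}\,[-1]^{\lfloor f(j-\xi)\rfloor},
$$

where $[x]^i$ denotes $i$ copies of the symbol $x$. Reindexing shows that $I(\xi+1)=I(\xi)$.

Let $d$ be the edit distance on strings of real numbers with cost $|x-x'|$ and gap $0$. Let $\Phi$ be the largest prefix sum of such a string, including the empty prefix. In any alignment, the sums of corresponding prefixes differ by at most the cost of the alignment. Hence $|\Phi(\bar x)-\Phi(\bar y)|\le d(\bar x,\bar y)$.

Since $J$ is even, we have $\Phi(I(0))=\lfloor(J/4)^r\rfloor$. On the other hand,

$$
\Phi\big(I(\tfrac12)\big)\le f\big(\tfrac{J+1}2\big)=(J/4)^r(1-J^{-2})^r\le(J/4)^r(1-J^{-2}).
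$$

Therefore,

$$
d\big(I(0),I(\tfrac12)\big)\ge4^{-r}J^{r-2}-1.\tag{8}
$$

**Writing the string without the secret:** Call the $2k+1$ expressions $1$, $z_i$, and $1-z_i$ *literals*. For $K\le j\le J$, write

$$
j-\lambda=\Big(j-\sum_{i=0}^k\alpha_i\Big)\cdot1+\sum_{i=1}^k\alpha_i(1-z_i),\qquad
J-j+\lambda=(J-j+\alpha_0)\cdot1+\sum_{i=1}^k\alpha_iz_i.
$$

Both are combinations of literals with nonnegative coefficients that sum to at most $J$. In particular, $j-\lambda\in[0,J]$. Multiplying out gives

$$
f(j-\lambda)=\sum_Q\omega_{j,Q}\,Q(z),\qquad\omega_{j,Q}\ge0,\qquad\sum_Q\omega_{j,Q}\le J^r.
$$

Here $Q$ ranges over the $J/2$ tuples of $2r$ literals, and $Q(z)\in\{0,1\}$ is their product. The coefficients $\omega_{j,Q}$ depend only on $(u,y')$.

Let $\mathcal X$ consist of the $U=J$ pairs $(Q,\sigma)$ with $\sigma=\pm1$. Our procedure outputs

$$
\bar x=\prod_{j=K}^J\Big(\prod_Q\,[(Q,+1)]^{\lfloor\omega_{j,Q}\rfloor}\Big)\Big(\prod_Q\,[(Q,-1)]^{\lfloor\omega_{j,Q}\rfloor}\Big).
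$$

This string has length at most $n$ and is computable in time $\operatorname{poly}(\kappa)$. For a uniform equation, $(u,y')$ is independent of $\ell$, and so is $\bar x$.

**Distances:** Define the embedding $a(Q,\sigma)=\sigma\cdot Q(z)\in\{-1,0,1\}$. Then $d_{c_A}(\bar x,\bar y)=d(a(\bar x),a(\bar y))$. We transform $a(\bar x)$ into $I(\ell/2)$ in three steps, assuming $|e|\le p/\kappa^C$.

First, delete all zeros at no cost. Due to rounding, each of the two runs with index $j$ falls short of length $\lfloor f(j-\lambda)\rfloor$ by at most $J/2$. Filling them up costs at most $J^2$.

Second, insert the missing runs of $I(\lambda)$. Their indices satisfy $0<j<K$ or $J<j<J+K$, so $j-\lambda$ is within $K$ of $0$ or $J$. Each of them thus has length at most $K^r$, and the total cost is at most $4K^{r+1}\le2J$.

Third, by periodicity, $I(\lambda)=I(\lambda')$ for some $\lambda'$ with $|\lambda'-\ell/2|\le2\kappa^{-C}$. Since $J\le2\kappa^{4r}$ and $C=4r^2$, we have $rJ^{r-1}\cdot2\kappa^{-C}\le1$. Corresponding runs of $I(\lambda')$ and $I(\ell/2)$ therefore differ in length by at most $1$. Only indices $0\le j\le J$ occur, so this step costs at most $2(J+1)$.

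In total, $d(a(\bar x),I(\ell/2))\le2J^2$. So distances within a class are at most $4J^2$. By (8), distances between the classes are at least $4^{-r}J^{r-2}-1-4J^2$.

Our choice of $r$ ensures that $r\ge8$ and $n^\varepsilon\ge J^4$. For large $\kappa$, it follows that

$$
U\le4J^2\le n^\varepsilon\qquad\text{and}\qquad n^{1-\varepsilon}\le2J^{r-3}<4^{-r}J^{r-2}-1-4J^2.
$$

By (1), the conditions of Theorem 5 hold. Since $n=\operatorname{poly}(\kappa)$, the claim follows. ∎

**Remark:** The threshold persists, up to an arbitrarily small loss in the exponent, if $W$ grows linearly in $n$. Replace $a(x)$ with the vector $\big(n\cdot a(x),\ (\vec e_x-\vec e_-)/\sqrt2\big)$. This embedding is $W$-bounded for $W=2n+1$, and its edit distance lies between $n\,d_{c_A}$ and $n\,d_{c_A}+2n$. The hard problems above are therefore $(\gamma,W)$-problems with $\gamma=n^{1-2\varepsilon}/3=\Omega(W^{1-2\varepsilon})$.

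## 9 Conclusion

Under the stated assumptions, an embedding that separates the classes guarantees efficient learning exactly when the separation is so large that the default costs suffice. The obstacle is computational, since $O(U\log U)$ examples are always enough for constant error.

Our lower bounds concern worst-case distributions and growing alphabets, the latter necessarily so by Theorem 1. They are consistent with the empirical success of GESL and BEDL, but show that separation and the metric axioms alone cannot explain it. We leave open whether Theorem 8 extends to classes whose internal distances are exactly zero.
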